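\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,graphicx}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{hyp}{Hypothesis}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{rmk}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tA}{\mathcal{A}}
\newcommand{\tE}{\mathcal{E}}
\newcommand{\tK}{\mathcal{K}}
\newcommand{\tN}{\mathcal{N}}
\newcommand{\tP}{\mathcal{P}}
\newcommand{\tS}{\mathcal{S}}
\newcommand{\tT}{\mathcal{T}}
\newcommand{\tW}{\mathcal{W}}
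\newcommand{\tX}{\mathcal{X}}
\newcommand{\tY}{\mathcal{Y}}
\newcommand{\tZ}{\mathcal{Z}}

\title{Dequantization of ordinal tensors:\\ sharp statistical and computational thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ordinal tensors are commonly modeled as a low-rank signal plus noise, quantized into $L$ levels. We determine when the quantization can be undone. The task is to convert $n$ ordinal entries of an incoherent order-$K$ $(d,\ldots,d)$-dimensional tensor into data distributed, up to vanishing total variation, as the same unknown signal plus i.i.d.\ continuous noise. We show that this is possible with noise of constant size when $n\gg d^{L/(L-1)}$, and impossible for ranks at least $L$ when $n\ll d^{L/(L-1)}$. The obstruction is the average entry of the signal, whose minimax rate we identify as $n^{-1/2}+(d/n)^{L/2}$. If the output noise must be Gaussian, a variance of order $\log d$ is necessary and sufficient. In polynomial time the threshold is $d^{KL/(2(L-1))+o(1)}$, where the lower bound for $K\ge3$ assumes the hardness of noisy linear equations. In particular, three levels suffice to dequantize a fully observed tensor in polynomial time, with no condition on its singular values. Estimators, tests and confidence sets for continuous tensors thereby carry over to ordinal data.
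\end{abstract}

\section{Introduction}
Ratings, survey responses and digitized measurements often form multiway arrays whose entries take a few ordered values. \citet{lee2020} model such an array as the $L$-level quantization of a latent tensor, which is a low-rank signal plus independent noise. Their main finding is that the signal can be denoised at the same mean squared error rate as in the continuous problem. Error bounds for related quantized models appear in \citet{bhaskar2016}, \citet{ghadermarzy2018}, \citet{wangxiong2019} and \citet{wangli2020}. Among the questions that \citet{lee2020} leave open are uncertainty quantification and the relation between computation and accuracy.

Agreement of the rates for one loss function suggests a broader question. Is an ordinal tensor as good as a continuous tensor for \emph{every} statistical purpose? The continuous model has an extensive theory, including efficient algorithms \citep{zhang2018} and confidence intervals \citep{chen2019,xia2022,cai2023}. A positive answer would make this theory available for ordinal data at once. We formulate the question as a comparison of experiments \citep{lecam1964}. We seek a randomized map that turns ordinal entries into continuous entries with the same signal and with independent, possibly larger, noise. We call such a map a \emph{dequantizer}. It cannot act on each entry in isolation, because one ordinal entry can only produce mixtures of $L$ fixed distributions.

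\begin{table}[ht]
\resizebox{\textwidth}{!}{
\begin{tabular}{l|cccc}
&\citet{lee2020}&\citet{ma2015}&\citet{bresler2026}&This paper\\
\hline
Number of levels&fixed&polynomial in $d$&two&fixed\\
Signal entries&real, unknown&real, unknown&two known values&real, unknown\\
Comparison with continuous data&squared error&total variation&total variation&total variation\\
Threshold in terms of $L$&--&--&--&$d^{L/(L-1)}$
\end{tabular}}
\caption{Results that relate discrete and continuous observations of a matrix or tensor. Here $d$ is the dimension of each mode and $L$ is the number of levels.}\label{tab:compare}
\end{table}

{\bf Our contributions.} We answer the question for incoherent tensors of fixed order $K$ and fixed rank, observed at about $n$ random entries.
\begin{itemize}
\item Dequantization has a zero--one transition at $n\asymp d^{L/(L-1)}$. The number of levels affects only the constants in the earlier error bounds, but here it determines the exponent. With unknown cut-off points, the transition is at $d^2$ for every $L$.
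\item Below the transition, ordinal data are worse than continuous data even for estimating the average entry. The minimax rate is $n^{-1/2}+(d/n)^{L/2}$, compared with $n^{-1/2}$.
\item Logistic output noise can have constant variance. Gaussian output noise requires variance of order $\log d$, even when the latent noise was Gaussian.
\item A polynomial-time dequantizer exists above $d^{KL/(2(L-1))}$, up to logarithmic factors. This covers full observation for all $K\ge2$ and $L\ge3$. The exponent is optimal under a hardness hypothesis for noisy linear equations.
\end{itemize}
Only the last optimality claim is conditional. Table~\ref{tab:compare} compares our setting with earlier ones.

Our work is related to reductions between statistical models. \citet{ma2015} show that a Gaussian matrix loses no information when its entries are rounded to $O(\log d)$ bits. Rejection kernels \citep{ma2015,brennan2018} map Bernoulli entries to Gaussian entries when the parameter takes two known values, and \citet{bresler2026} use them to relate noisy XOR and tensor PCA. \citet{lou2024} allow real parameters and continuous source noise, and our passage from logistic to Gaussian noise follows their signed-kernel method. These entrywise Gaussianizations lose logarithmic factors. We prove that, in our setting, every map must lose one.

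Our construction also draws on two classical ideas. Localizing at a pilot estimate, and reusing simulated data to build a second pilot, is standard in asymptotic equivalence \citep{nussbaum1996,grama1998}. Matching derivatives at a pilot is the idea of higher-order orthogonality \citep{mackey2018,bonhomme2024}. \citet{bonhomme2024} note that discrete outcomes limit the order their construction can reach. We show that, for ordinal tensors, no other method overcomes the resulting limit.

The main difficulty in the upper bounds is the pilot. It must attain the optimal rate in the $\ell_{2L}$ norm although the singular values of the signal may be arbitrarily small. The main difficulty in the lower bounds is that entries of a low-rank tensor are dependent, so products of observations can reveal moments that single observations hide. We remove this effect by combining moment matching \citep{lepski1999,cailow2011} with addition in a cyclic group.

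\section{Preliminaries}
Tensors have order $K\ge2$ and are indexed by $\omega=(i_1,\ldots,i_K)\in[d]^K$. We write $\Theta_{(k)}$ for the mode-$k$ unfolding and $\times_k$ for the mode-$k$ product. A tensor has rank at most $r$ if all $K$ unfoldings do. The Frobenius, entrywise maximum, matrix operator and matrix nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_\infty$, $\|\cdot\|$ and $\|\cdot\|_*$. For any array $A$, the normalized norm $|A|_q$ is the $q$th root of the \emph{average} of the $q$th powers of its absolute entries. Thus $|A|_q$ increases with $q$, and $|A\otimes B|_q=|A|_q|B|_q$. Scalar functions act on arrays entrywise.

We write $h_s$ for the centered logistic density with scale $s$, $\varphi_\sigma$ for the $N(0,\sigma^2)$ density, and $\TV$ for total variation distance. Limits are taken as $d\to\infty$. Positive constants $c,C$ may change between lines. They depend on the fixed model parameters but not on $d$ or $n$. Running times refer to real arithmetic, with the link function and its derivatives available at unit cost.

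\section{Model formulation and motivation}
\subsection{Observation model}
We use the cumulative link model of \citet{mccullagh1980} and \citet{lee2020}. Given a signal $\Theta=(\theta_\omega)$, the entries $y_\omega\in[L]$ of $\tY$ are independent, with
\[
\Pb(y_\omega=\ell)=g_\ell(\theta_\omega),\qquad g_\ell(\theta)=f(b_\ell-\theta)-f(b_{\ell-1}-\theta).
\]
Here $-\infty=b_0<b_1<\cdots<b_L=\infty$ are the cut-off points, and we write $g=(g_1,\ldots,g_L)$. Equivalently, $y_\omega$ records which interval contains $\theta_\omega$ plus a noise variable with distribution function $f$. The cut-off points are known, except in Section~\ref{sec:unknown}.

Each index belongs to the observed set $\Omega$ independently with probability $p$. We put $n=pd^K$ and assume $n\ge d$. Denoising corresponds to $p=1$ and completion to $p<1$.

The parameter space of \citet{lee2020} is
\[
\tP=\{\Theta:\ \operatorname{rank}(\Theta)\le r,\ \|\Theta\|_\infty\le\alpha\}.
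\]
We work with its incoherent part $\tP_\mu$, where $\mu\ge2$ is fixed. This consists of the tensors $\Theta\in\tP$ that lie in some product $U_1\otimes\cdots\otimes U_K$ of subspaces with $\dim U_k\le r$ and
\begin{equation}\label{eq:incoherence}
\|u\|_\infty\le\sqrt{\mu r}\,|u|_2\qquad\text{for all }u\in U_k.
\end{equation}
Condition~\eqref{eq:incoherence} is the usual bound $\mu r/d$ on leverage scores. We impose no lower bound on singular values and no bound on condition numbers.

\begin{assumption}\label{ass:link}
The link $f$ is a real-analytic distribution function with $f'>0$. For every $|t|\le\alpha$, the matrix $\big(f^{(j)}(b_\ell-t)\big)_{j,\ell\in[L-1]}$ is invertible.
\end{assumption}

\begin{example}[Probit and logistic links]
The ratio $f^{(j)}(x)/f'(x)$ is a polynomial of degree exactly $j-1$, in $x$ for the probit link and in $f(x)$ for the logistic link. The determinant is therefore a nonzero multiple of a Vandermonde determinant. Assumption~\ref{ass:link} holds for all $L$ and all cut-off points.
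\end{example}

\begin{example}[Two or three levels]
For $L=2$ invertibility is automatic. For $L=3$ it holds whenever $f'$ is strictly log-concave, because $f''/f'$ is then injective.
\end{example}

\subsection{Problem 1: Dequantization}
For a density $h$, the \emph{continuous data with noise $h$} are $(\Omega,\tZ_\Omega)$, where $\tZ=\Theta+\tE$ and $\tE$ has i.i.d.\ entries with density $h$. A dequantizer is a randomized map from $(\Omega,\tY_\Omega)$ to an index set together with real values on that set. Its \emph{error} is the supremum over $\Theta\in\tP_\mu$ of the total variation distance between its output and the continuous data. The infimum of the error over all dequantizers is the Le Cam deficiency, denoted by $\Delta(h)$.

\medskip
(P1) For which sample sizes and noise densities does $\Delta(h)\to0$, and when can this be achieved in polynomial time?
\medskip

The opposite conversion is exact when $h=f'$, since one simply quantizes. A dequantizer thus places the ordinal model between two continuous models.

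\begin{rmk}
Some form of incoherence is necessary. Let $p=1$ and let $\Theta$ vanish outside one entry, which takes one of $L+1$ values. The $L+1$ output laws are mixtures of $L$ fixed laws, so they are linearly dependent. Distinct translates of a density are linearly independent. For fixed $h$, the error over all of $\tP$ is therefore bounded away from zero.
\end{rmk}

\subsection{Problem 2: The latent mean}
Let $\bar\theta=d^{-K}\sum_\omega\theta_\omega$, which is the average rating on the latent scale. With continuous data whose noise has mean zero and variance $\sigma^2$,
\begin{equation}\label{eq:samplemean}
\E\Big(\frac1n\sum_{\omega\in\Omega}z_\omega-\bar\theta\Big)^2\le\frac{\alpha^2+\sigma^2}{n}.
\end{equation}

(P2) How accurately can $\bar\theta$ be estimated from ordinal data?
\medskip

By \eqref{eq:samplemean}, a slow rate in (P2) rules out dequantization. We will see that this single obstruction determines the threshold in (P1).

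\section{Thresholds for dequantization}\label{sec:theory}
Assumption~\ref{ass:link} is in force throughout.

\subsection{Sample complexity}
\begin{thm}[Dequantization]\label{thm:upper}
There are constants $s_0$ and $C_0$ with the following property. Let $h=h_s$ with fixed $s\ge s_0$, or let $h=\varphi_\sigma$ with $\sigma^2\ge C_0\log d$. Then
\[
\Delta(h)\le C\sqrt{\frac{d^L}{n^{L-1}}}+\frac Cd.
\]
\end{thm}

\begin{thm}[Converse]\label{thm:lower}
Let $r\ge L$. Let $h$ be any density, possibly depending on $d$, with mean zero and variance $\sigma^2$. If
\[
\frac{d^L}{(1+\sigma^2)\,n^{L-1}}\to\infty,
\]
then $\Delta(h)\to1$.
\end{thm}

For $r\ge L$ and fixed $s\ge s_0$, the two theorems give
\[
\Delta(h_s)\to
\begin{cases}
0,& n/d^{L/(L-1)}\to\infty,\\
1,& n/d^{L/(L-1)}\to0.
\end{cases}
\]
The threshold is $d^2$ for binary data, $d^{3/2}$ for three levels and $d^{5/4}$ for a five-point scale. It does not depend on $K$. Consistent completion needs only $n\gg d$ \citep{lee2020}. For every $L$ there is thus a polynomial range of sample sizes in which the signal can be estimated but the quantization cannot be undone.

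\begin{rmk}[Noise level below the threshold]\label{rmk:half}
Suppose the output may have sampling rate $p/2$. The proof of Theorem~\ref{thm:upper} then gives error $Cs^{-1}\sqrt{d^L/n^{L-1}}+C/d$, uniformly in $s\ge s_0$, and the proof of Theorem~\ref{thm:lower} still applies. Below the threshold, the critical noise variance is therefore of order $d^L/n^{L-1}$.
\end{rmk}

\subsection{Gaussian output}
The logarithm in Theorem~\ref{thm:upper} cannot be removed at any sample size.

\begin{thm}[Necessity of the logarithm]\label{thm:log}
For every $r\ge1$, $d\le n\le d^K$ and $\sigma\ge1$,
\[
\Delta(\varphi_\sigma)\ge1-\frac{C\sigma^2}{\log d}-o(1).
\]
\end{thm}

The reason is that a Gaussian tensor has some unusually large entries, each of which is unusually informative about the sign of a weak signal. An ordinal entry carries a bounded amount of such information. The proof shows that pooling ordinal entries cannot make up the difference.

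\subsection{Minimax rate for the latent mean}
\begin{thm}[Latent mean]\label{thm:mean}
Let $r\ge L$ and $\psi_n=n^{-1/2}+(d/n)^{L/2}$. For every $\gamma\in(0,1)$ there are $c,C>0$ such that, for all large $d$,
\[
\inf_{\hat\theta}\sup_{\Theta\in\tP_\mu}\Pb\big(|\hat\theta-\bar\theta|>C\psi_n\big)\le\gamma,
\qquad
\inf_{\hat\theta}\sup_{\Theta\in\tP_\mu}\Pb\big(|\hat\theta-\bar\theta|>c\psi_n\big)\ge1-\gamma.
\]
The infima are over all randomized estimators based on $(\Omega,\tY_\Omega)$.
\end{thm}

When $n=d\,\mathrm{polylog}(d)$, the error from ordinal data decays only as a power of $\log d$. The error from continuous data is $O(d^{-1/2})$.

\subsection{Computational threshold}
Let $\xi^{(k)}_i$, for $k\in[K]$ and $i\in[d]$, be independent and uniform on the cyclic group $\Z_L$. Put
\begin{equation}\label{eq:labels}
\xi(\omega)=\xi^{(1)}_{i_1}+\cdots+\xi^{(K)}_{i_K}.
\end{equation}
An instance of \emph{noisy linear equations with bias $\beta$} consists of $\Omega$ and a label for each $\omega\in\Omega$. Independently, each label equals $\xi(\omega)$ with probability $\beta$ and is drawn uniformly otherwise.

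\begin{hyp}\label{hyp:lin}
If $\beta\le1/2$ and $n\beta^2\le d^{K/2-\gamma}$ for a fixed $\gamma>0$, then every non-uniform polynomial-time test between bias $\beta$ and bias $0$ has advantage $o(1)$.
\end{hyp}

This is the $K$-partite form, over $\Z_L$, of the noisy XOR conjecture. See \citet{barak2016} for its connection with tensor completion, and \citet{bresler2026} for the binary conjecture at general bias.

\begin{thm}[Polynomial time]\label{thm:poly}
\textup{(i)} For the densities in Theorem~\ref{thm:upper}, there is a polynomial-time dequantizer with error at most
\[
C\sqrt{\frac{(d^{K/2}\log^4d)^L}{n^{L-1}}}+\frac{C}{\log d}.
\]
\textup{(ii)} Let $K\ge3$ and $r\ge L$, and assume Hypothesis~\ref{hyp:lin}. Suppose $n\le d^{KL/(2(L-1))-\gamma}$ for a fixed $\gamma>0$. For any noise with mean zero and variance at most $d^{o(1)}$, the error of every polynomial-time dequantizer tends to $1$.
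\end{thm}

For matrices, part (i) matches Theorem~\ref{thm:lower} up to logarithms. For $n=d^K$ and $L\ge3$, its bound tends to zero at every order $K$. The definition of total variation then gives the following statement.

\begin{cor}[Transfer]\label{cor:transfer}
Let $p=1$ and $L\ge3$. Every procedure for continuous data with noise $h_{s_0}$, or with noise $N(0,C_0\log d)$, yields a procedure for ordinal data with polynomial additional running time. The output laws of the two procedures differ by $o(1)$ in total variation, uniformly over $\tP_\mu$.
\end{cor}

Coverage probabilities, powers of tests, clustering errors and limit laws are all preserved. For example, the confidence regions of \citet{xia2022} apply to the dequantized tensor whenever their conditions hold at $\sigma^2=C_0\log d$. As a second example, let $K=3$ and let $\lambda$ be the least nonzero singular value of the unfoldings. \citet{zhang2018} show that, with known fixed ranks, higher-order orthogonal iteration has expected squared Frobenius error $O(\sigma^2d)$ once $\lambda\ge C\sigma d^{3/4}$. Hence ordinal tensors with $\lambda\ge Cd^{3/4}\sqrt{\log d}$ can be denoised in polynomial time with mean squared error $O_P(d^{-2}\log d)$. This is within a logarithm of the minimax rate of \citet{lee2020}.

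\section{Implementation}\label{sec:algorithm}
The dequantizer has two ingredients. The first converts one ordinal entry, given a guess $t\in[-\alpha,\alpha]$ of its signal. The functions $g_1,\ldots,g_L$ span the same space as the constant $1$ and the functions $f(b_\ell-\cdot)$, $\ell\in[L-1]$. By Assumption~\ref{ass:link}, for each $j\in[L-1]$ the system
\[
\sum_{\ell\in[L]}a_j(\ell,t)\,g_\ell^{(i)}(t)=\one\{i=j\},\qquad i=0,\ldots,L-1,
\]
has a unique solution. The solution is continuous in $t$, hence bounded. Taylor's theorem gives
\begin{equation}\label{eq:moments}
\sum_{\ell}g_\ell(\theta)\,a_j(\ell,t)=\frac{(\theta-t)^j}{j!}+O(|\theta-t|^L),\qquad |\theta|,|t|\le\alpha.
\end{equation}
Given $y$ and $t$, the \emph{local kernel} outputs $z=t+sw$, where $w$ has density
\begin{equation}\label{eq:kernel}
h_1(w)+\sum_{j=1}^{L-1}a_j(y,t)\,(-s)^{-j}\,h_1^{(j)}(w).
\end{equation}

\begin{lem}[Local kernel]\label{lem:kernel}
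There is $s_0\ge1$ such that, for all $s\ge s_0$, \eqref{eq:kernel} is a probability density bounded by $2h_1$. If $y\sim g(\theta)$ and $|\theta|,|t|\le\alpha$, then the Kullback--Leibler divergence of the law of $z$ from $h_s(\cdot-\theta)$ is at most $C|\theta-t|^{2L}/s^2$. The constant does not depend on $s$.
\end{lem}

The second ingredient supplies the guesses, and it needs only binary data.

\begin{thm}[Pilot estimator]\label{thm:pilot}
Fix $q\ge2$ and a known smooth function $m\colon[-\alpha,\alpha]\to[0,1]$ with $m'>0$. Suppose that independent variables $x_\omega\sim\mathrm{Bernoulli}(m(\theta_\omega))$ are observed on $\Omega$, for any $p\in(0,1]$. There is an estimator $\tT$ with $\|\tT\|_\infty\le\alpha$ such that
\begin{equation}\label{eq:pilot}
\sup_{\Theta\in\tP_\mu}\Pb\big(|\tT-\Theta|_q>C\varepsilon\big)\le C\zeta
\end{equation}
in each of the following two cases:
\begin{itemize}
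\item[\textup{(a)}] $\varepsilon^2=d/n$ and $\zeta=1/d$;
\item[\textup{(b)}] $\varepsilon^2=d^{K/2}(\log d)^4/n$ and $\zeta=1/\log d$, with $\tT$ computed in polynomial time.
\end{itemize}
\end{thm}

\begin{algorithm}[ht]
\caption{Ordinal tensor dequantization}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Ordinal data $(\Omega,\tY_\Omega)$ and a scale $s\ge s_0$.
\STATE Split $\Omega$ into $\Omega_1$ and $\Omega_2$ by independent fair coins.
\STATE Compute a pilot $\tT^{(1)}$, with $q=2L$, from $\one\{y_\omega>1\}$, $\omega\in\Omega_1$.
\STATE For $\omega\in\Omega_2$, draw $z_\omega$ from the local kernel at $(y_\omega,t^{(1)}_\omega)$.
\STATE Compute a pilot $\tT^{(2)}$, with $q=2L$, from $\one\{z_\omega>0\}$, $\omega\in\Omega_2$.
\STATE For $\omega\in\Omega_1$, draw $z_\omega$ from the local kernel at $(y_\omega,t^{(2)}_\omega)$.
\STATE For Gaussian output, add to each $z_\omega$ an independent draw from the density in Lemma~\ref{lem:gauss}.
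\RETURN $(\Omega,\tZ_\Omega)$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} combines the two ingredients. Step 2 uses $m(\theta)=1-f(b_1-\theta)$, and Step 4 uses $m(\theta)=(1+e^{-\theta/s})^{-1}$. The draws are made by rejection sampling with acceptance probability at least $1/2$. Stopping after $d$ trials per entry adds an exponentially small error.

\section{Proofs}
Auxiliary lemmas are stated and proved in Appendix~\ref{sec:aux}.

\subsection{Proofs of Theorem~\ref{thm:upper} and Theorem~\ref{thm:poly}(i)}\label{sec:proofupper}
\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
Each ratio $h_1^{(j)}/h_1$ is a polynomial in the logistic distribution function, so it is bounded. Also $\int h_1^{(j)}=0$ for $j\ge1$. These facts give the first claim.

Let $\delta=\theta-t$. By \eqref{eq:moments}, the density of $w$ averaged over $y$ is
\[
\sum_{j=0}^{L-1}\frac{(-\delta/s)^j}{j!}h_1^{(j)}(w)+O\Big(\frac{|\delta|^L}{s}\Big)h_1(w).
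\]
The target density of $w$ is $h_1(w-\delta/s)$. Since $e^{-|u|}\le h_1(w-u)/h_1(w)\le e^{|u|}$, the target differs from the displayed sum by $O(|\delta/s|^L)h_1(w)$, and it is at least $ch_1(w)$. The $\chi^2$ divergence is therefore at most $C|\delta|^{2L}/s^2$. It dominates the Kullback--Leibler divergence.
\end{proof}

\begin{proof}[Proofs of Theorem~\ref{thm:upper} and Theorem~\ref{thm:poly}(i)]
Let $\tZ^*=\Theta+\tE$ have noise $h_s$ and be independent of all other variables. We first analyze one conversion step.

Let $A$ be data that are independent of $\tY_{\Omega_2}$ given $(\Omega_1,\Omega_2)$. Let $\tT$ be a randomized function of $(\Omega_1,A)$ satisfying \eqref{eq:pilot} with $q=2L$. Generate $\tZ_{\Omega_2}$ by the local kernel at $\tT$. Conditionally on $(\Omega_1,\Omega_2,A,\tT)$, the entries of $\tZ_{\Omega_2}$ are independent. By Lemma~\ref{lem:kernel} and Pinsker's inequality, their joint law is within
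\[
\frac Cs\Big(\sum_{\omega\in\Omega_2}|t_\omega-\theta_\omega|^{2L}\Big)^{1/2}
\]
of the law of $\tZ^*_{\Omega_2}$. Given $(\Omega_1,A,\tT)$, each index lies in $\Omega_2$ with probability at most $(p/2)/(1-p/2)\le p$. Hence
\begin{equation}\label{eq:heldout}
\E\Big[\sum_{\omega\in\Omega_2}|t_\omega-\theta_\omega|^{q}\ \Big|\ \Omega_1,A,\tT\Big]\le n|\tT-\Theta|_q^q\qquad\text{for all }q\ge1.
\end{equation}
Jensen's inequality now gives
\begin{equation}\label{eq:step}
\TV\big((\Omega_1,\Omega_2,A,\tZ_{\Omega_2}),\ (\Omega_1,\Omega_2,A,\tZ^*_{\Omega_2})\big)\le C\zeta+C\sqrt n\,\varepsilon^L/s.
\end{equation}

Marginally, each of $\Omega_1$ and $\Omega_2$ is a sample at rate $p/2$. Thus \eqref{eq:step} applies to Step 3 with $A=\tY_{\Omega_1}$. This also proves the upper bound in Remark~\ref{rmk:half}. The later steps are a randomized function of $(\Omega_1,\Omega_2,\tY_{\Omega_1},\tZ_{\Omega_2})$, so we may replace $\tZ_{\Omega_2}$ by $\tZ^*_{\Omega_2}$ at the cost \eqref{eq:step}.

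After this replacement, the input of Step 4 follows the model of Theorem~\ref{thm:pilot} exactly. It is also independent of $\tY_{\Omega_1}$ and $\tZ^*_{\Omega_1}$ given the two sets. Apply \eqref{eq:step} again, with the sets exchanged and $A=\tZ^*_{\Omega_2}$. For fixed $s$, the total error is at most $C\zeta+C\sqrt n\,\varepsilon^L$. The two cases of Theorem~\ref{thm:pilot} give the two claimed bounds for logistic noise.

For Gaussian noise, take $s=s_0$ and $C_0=8(K+1)s_0^2$. By Lemma~\ref{lem:gauss}, Step 6 adds at most $4d^Ke^{-\sigma^2/(8s_0^2)}\le4/d$ to the error.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pilot}}
\begin{proof}
If $\varepsilon\ge1$, take $\tT=0$. Assume from now on that $\varepsilon<1$. Extend $m$ affinely outside $[-\alpha,\alpha]$, so that $c\le m'\le C$ on $\R$, and let $M$ be an antiderivative of $m$. Let $\tX$ have entries $p^{-1}x_\omega\one\{\omega\in\Omega\}$. The entries of $\tN=\tX-m(\Theta)$ are independent and centered, with absolute value and variance at most $1/p$.

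\medskip\noindent\emph{Step 1: an estimator in $|\cdot|_2$.} For every $\Theta\in\tP$, we construct an estimator of rank at most $r$ whose $|\cdot|_2$ error is at most $C\varepsilon$ with probability $1-C\zeta$.

In case (a), minimize $\sum_{\omega\in\Omega}(x_\omega-m(t_\omega))^2$ over a maximal $\varepsilon$-separated subset of $(\tP,|\cdot|_2)$. Let $\tT^\circ$ be a point of this net within $\varepsilon$ of $\Theta$. Consider a net point $\tT$ with $j\varepsilon\le|\tT-\Theta|_2<(j+1)\varepsilon$, where $j\ge j_0$ and $j_0$ is a large constant. Its loss minus the loss of $\tT^\circ$ is a sum of independent bounded terms, with mean at least $cj^2d$ and variance at most $Cj^2d$. By Bernstein's inequality, this difference is nonpositive with probability at most $e^{-cj^2d}$.

The tensors of rank at most $2r$ and unit Frobenius norm have a $u$-net of size $(3(K+1)/u)^{(2r)^K+2Krd}$ \citep{rauhut2017}. Since $\tT-\Theta$ has rank at most $2r$, the $j$th shell contains at most $(Cj)^{Cd}$ net points. The failure probability is at most $\sum_{j\ge j_0}(Cj)^{Cd}e^{-cj^2d}\le e^{-d}$.

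In case (b) we have $p\ge d^{-K/2}$ for large $d$. Take the set $\tK$ from Lemma~\ref{lem:certificate}, and work on the event that $\langle\tN,\cdot\rangle\le\lambda:=\varepsilon d^{K/2}$ on $\tK$. The convex loss $F(\tT)=\sum_\omega M(t_\omega)-\langle\tX,\tT\rangle$ is a nonlinear version of the loss of \citet{koltchinskii2011}. It satisfies
\begin{equation}\label{eq:strong}
F(\tT)-F(\Theta)\ge c\|\tT-\Theta\|_F^2-\langle\tN,\tT-\Theta\rangle.
\end{equation}
Expanding the Tucker core shows that a tensor of rank at most $2r$ and Frobenius norm at most $\rho$ lies in $C_1\rho\tK$, where $C_1=(2r)^{K/2}$.

Start from $\tT_0=0$ and $\rho_0=\alpha d^{K/2}$. Suppose $\tT_j$ has rank at most $r$ and $\|\tT_j-\Theta\|_F\le\rho_j$. Let $\tS$ minimize $F$ over $\tT_j+C_1\rho_j\tK$, up to additive error $\lambda\rho_j$. Then $\Theta$ is feasible and $\tS-\Theta\in2C_1\rho_j\tK$. By \eqref{eq:strong}, $\|\tS-\Theta\|_F^2\le C\lambda\rho_j$. Let $\tT_{j+1}$ be the rank-$r$ truncated higher-order SVD of $\tS$, which satisfies $\|\tT_{j+1}-\tS\|_F\le\sqrt K\|\Theta-\tS\|_F$ \citep{delathauwer2000}. Then
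\[
\|\tT_{j+1}-\Theta\|_F\le\rho_{j+1}:=C_2\sqrt{\lambda\rho_j}.
\]
Each iteration halves $\log(\rho_j/(C_2^2\lambda))$. After $O(\log d)$ iterations, $\rho_j\le2C_2^2\lambda$, as required.

\medskip\noindent\emph{Step 2: estimating each slice.} Fix a mode $k$. Write $\Theta_{(k)}=\bm U\bm A$, where the columns of $\bm U$ form an orthonormal basis of $U_k$. Let $\Theta_i$ and $u_i$ be the $i$th rows of $\Theta_{(k)}$ and $\bm U$. Split $[d]$ into $I$ and $I'$ by fair coins. Since $\|u_i\|^2\le\mu r/d$,
\[
\E\|\bm U_I^T\bm U_I-\bm I/2\|_F^2=\frac14\sum_i\|u_i\|^4\le\frac Cd.
\]
With probability $1-C/d$, both $\bm U_I$ and $\bm U_{I'}$ therefore have least singular value at least $1/2$.

Replace the data in the slices indexed by $I$ with freshly simulated data of zero signal, and apply Step 1. The modified signal is still in $\tP$. Let $V$ be the row space of the mode-$k$ unfolding of the estimate, and let $\bm P$ be the projection onto $V$. Then $\dim V\le r$, and given the split, $V$ is independent of the true data in the slices $I$. On the success event of Step 1, $\|\bm U_{I'}\bm A(\bm I-\bm P)\|_F\le C\varepsilon d^{K/2}$. The same bound holds for $\bm A(\bm I-\bm P)$ up to a factor $2$. Multiplying by $u_i$ gives
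\begin{equation}\label{eq:rowapprox}
|\Theta_i-\bm P\Theta_i|_2\le C\varepsilon\qquad\text{for every }i\in[d].
\end{equation}

Call a column $j$ \emph{heavy} if $\bm P_{jj}>p$. There are at most $r/p$ heavy columns. For $i\in I$, let $X_i$ be row $i$ of $\tX_{(k)}$ with its heavy entries set to zero, and let
\[
R_i=\mathop{\rm arg\,min}_{v\in V}\ \sum_jM(v_j)-\langle X_i,v\rangle.
\]
The optimality condition is $\bm P(m(R_i)-X_i)=0$. Take its inner product with $R_i-\bm P\Theta_i$ and use $c\le m'\le C$. With \eqref{eq:rowapprox}, this gives
\[
|R_i-\Theta_i|_2\le C\varepsilon+Cd^{-(K-1)/2}\,\|\bm P(X_i-m(\Theta_i))\|.
\]
The heavy columns contribute at most $\sqrt{r/p}$ to the last Euclidean norm. On the other columns, every Euclidean unit vector in $V$ has entries at most $\sqrt p$ in absolute value. Its inner product with the noise on those columns has variance at most $1/p$ and independent summands bounded by $p^{-1/2}$. Apply Bernstein's inequality to an orthonormal basis of $V$. Since $d^{-(K-1)/2}p^{-1/2}=\sqrt{d/n}\le C\varepsilon$, we obtain
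\[
\E\big[\,|R_i-\Theta_i|_2^{2q}\mid I,V\big]\le C\varepsilon^{2q}.
\]

These errors are conditionally independent over $i\in I$. Apply Chebyshev's inequality, and repeat the construction with $I$ and $I'$ exchanged. With probability $1-C\zeta$, for each mode $k$ we obtain a matrix $\bm R_k$ whose rows satisfy
\begin{equation}\label{eq:rows}
\frac1d\sum_i|R_i-\Theta_i|_2^q\le\eta^q,\qquad \eta=C_3\varepsilon.
\end{equation}

\medskip\noindent\emph{Step 3: combining the modes.} This step is deterministic. We regard a $d\times d^{K-1}$ matrix as an operator that acts by \emph{averaging} over its columns, and we define singular values using the norms $|\cdot|_2$. Put $\bm E_k=\bm R_k-\Theta_{(k)}$. By \eqref{eq:rows} and the Cauchy--Schwarz inequality,
\[
|\bm E_kv|_2\le|\bm E_kv|_q\le\eta|v|_2.
\]
Since $\Theta_{(k)}v\in U_k$, condition \eqref{eq:incoherence} implies
\begin{equation}\label{eq:hyper}
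|\bm R_kv|_q\le C|\bm R_kv|_2+C\eta|v|_2.
\end{equation}
Let $\bm Q_k$ project onto the left singular vectors of $\bm R_k$ with singular value greater than $2\eta$. By Weyl's inequality, its rank is at most $r$. We claim that, for all $u$ and $v$,
\begin{equation}\label{eq:Q}
|\bm Q_ku|_q\le C|u|_2,\qquad |(\bm I-\bm Q_k)\Theta_{(k)}v|_q\le C\eta|v|_2.
\end{equation}
For the first bound, write $\bm Q_ku=\bm R_kv$ with $|v|_2\le|u|_2/(2\eta)$, and apply \eqref{eq:hyper}. For the second, write $(\bm I-\bm Q_k)\bm R_kv=\bm R_kv'$, where $|v'|_2\le|v|_2$ and $|\bm R_kv'|_2\le2\eta|v|_2$. By \eqref{eq:hyper}, this vector has $|\cdot|_q$ norm at most $C\eta|v|_2$. The first bound gives the same estimate for $(\bm I-\bm Q_k)\bm E_kv$. Subtracting proves \eqref{eq:Q}.

Fold $\bm R_1$ and $\bm E_1$ into tensors, and set $\tT=\bm R_1\times_1\bm Q_1\cdots\times_K\bm Q_K$. Then
\[
\tT-\Theta=\bm E_1\times_1\bm Q_1\cdots\times_K\bm Q_K-\sum_{k=1}^K\Theta\times_1\bm Q_1\cdots\times_{k-1}\bm Q_{k-1}\times_k(\bm I-\bm Q_k).
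\]
Expand the first term in a $|\cdot|_2$-orthonormal product basis of the ranges of the $\bm Q_k$. There are at most $r^K$ coefficients, each at most $\eta$ in absolute value. Each basis tensor has bounded $|\cdot|_q$ norm by \eqref{eq:Q}.

For the $k$th term of the sum, write $\Theta=\sum_a(\Theta_{(k)}v_a)\otimes v_a$, with the first factor in mode $k$. Here $(v_a)$ is a $|\cdot|_2$-orthonormal product basis of $\bigotimes_{j\ne k}U_j$. After the projections are applied, the mode-$k$ factor has $|\cdot|_q$ norm at most $C\eta$. Every other factor has bounded norm, by \eqref{eq:Q} or \eqref{eq:incoherence}.

Since $|\cdot|_q$ is multiplicative over outer products, $|\tT-\Theta|_q\le C\eta$. Clipping the entries to $[-\alpha,\alpha]$ does not increase the error. In case (b), the construction uses polynomially many singular value decompositions and convex programs, and inverse-polynomial accuracy suffices for each.
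\end{proof}

\subsection{Proofs of Theorems~\ref{thm:mean} and~\ref{thm:lower}}\label{sec:prooflower}
\begin{proof}[Proof of Theorem~\ref{thm:mean}]
For the upper bound, take $\tT=\tT^{(1)}$ from Algorithm~\ref{alg}, in case (a), and set
\[
\hat\theta=\frac2n\sum_{\omega\in\Omega_2}\big(t_\omega+a_1(y_\omega,t_\omega)\big).
\]
Given $(\Omega_2,\tT)$, its variance is at most $C|\Omega_2|/n^2$. By \eqref{eq:moments}, its conditional mean is
\[
\frac2n\sum_{\omega\in\Omega_2}\theta_\omega+O\Big(\frac1n\sum_{\omega\in\Omega_2}|t_\omega-\theta_\omega|^L\Big).
\]
The first term has mean $\bar\theta$ and variance at most $2\alpha^2/n$. The second is $O_P((d/n)^{L/2})$, uniformly over $\tP_\mu$, by \eqref{eq:pilot} and \eqref{eq:heldout}.

For the lower bound, fix a large integer $B$ and then a small $\eta>0$. Put $\tau=\eta\sqrt{d/n}\le\eta$.

Suppose first that $\tau^L\ge n^{-1/2}$. Lemma~\ref{lem:match} gives vectors $t^{(1)},\ldots,t^{(B)}\in[-\alpha,\alpha]^L$, with all coordinates in an interval of length $\tau$, that have two properties. The distribution $\bar g=L^{-1}\sum_ag(t^{(j)}_a)$ is the same for all $j$. The coordinate averages $\bar t^{(j)}$ are spaced by $\delta=c\tau^L/B$. Define the $j$th prior by
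\[
\theta_\omega=t^{(j)}_{\xi(\omega)},
\]
with $\xi$ as in \eqref{eq:labels}. By Lemma~\ref{lem:mixture}, each prior gives probability $1-o(1)$ to $\tP_\mu$. The same lemma shows that, under each prior, the data are within $C\eta$ in total variation of one common law $Q$, and that
\[
\Pb\big(|\bar\theta-\bar t^{(j)}|>\delta/4\big)\le\frac{CB^2\tau^2}{d^K\tau^{2L}}\le CB^2\eta^2.
\]
For any estimator, the $B$ events $\{|\hat\theta-\bar t^{(j)}|<\delta/2\}$ are disjoint. One of them has $Q$-probability at most $1/B$. Under the corresponding prior,
\[
\Pb\big(|\hat\theta-\bar\theta|<\delta/4\big)\le1/B+C\eta+CB^2\eta^2.
\]
Choose $B$ and then $\eta$ so that the right side is at most $\gamma/2$. Since $\delta$ is at least a constant multiple of $\psi_n$, the claim follows in this case.

If $\tau^L<n^{-1/2}$, use instead the constant tensors with values $j\eta/(B\sqrt n)$, $j\in[B]$. Each data law has Kullback--Leibler divergence at most $C\eta^2$ from the law at $\Theta=0$. The spacing is again at least a constant multiple of $\psi_n$, and the same argument with disjoint events applies.
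\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The hypothesis says that $(1+\sigma^2)/n=o((d/n)^L)$. Fix $\gamma$, and take $c$ from Theorem~\ref{thm:mean}. On continuous data, the statistic in \eqref{eq:samplemean} is within $c\psi_n$ of $\bar\theta$ with probability $1-o(1)$, uniformly over $\tP_\mu$. On the output of a dequantizer, the same statistic is a randomized estimator based on ordinal data. For some $\Theta\in\tP_\mu$, it is then within $c\psi_n$ of $\bar\theta$ with probability at most $2\gamma$. Hence $\Delta(h)\ge1-2\gamma-o(1)$ for every $\gamma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:poly}(ii)}
\begin{proof}
We may assume $\gamma\le1$. Put $\tau^2=d^{-\gamma/(2L)}\min(1,d^{K/2}/n)$. Then
\[
\tau\to0,\qquad n\tau^2\le d^{K/2-\gamma/(2L)},\qquad n\tau^{2L}\ge d^{\gamma/2}.
\]
Fix $B$, and form the $B$ priors of Section~\ref{sec:prooflower} with this $\tau$. Let $\beta=C\tau$, with $C$ so large that all the vectors
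\[
\bar g+\beta^{-1}\big(g(t_a^{(j)})-\bar g\big),\qquad a\in\Z_L,\ j\in[B],
\]
are probability vectors. Given $j$ and an instance of noisy linear equations, replace each label $a$ by a draw from the displayed vector. An instance with bias $\beta$ becomes exactly the ordinal data under the $j$th prior. An instance with bias $0$ becomes a draw from $Q$.

Let $\hat\theta$ be the statistic in \eqref{eq:samplemean}, evaluated on the output of a polynomial-time dequantizer. By Hypothesis~\ref{hyp:lin}, for each $j$ the event $\{|\hat\theta-\bar t^{(j)}|<\delta/2\}$ has the same probability under the $j$th prior as under $Q$, up to $o(1)$. For some $j$ this probability is therefore at most $1/B+o(1)$.

On continuous data under the $j$th prior, the same event has probability $1-o(1)$. This follows from \eqref{eq:samplemean} and Lemma~\ref{lem:mixture}(ii), because $n\delta^2\ge cd^{\gamma/2}/B^2$. By Lemma~\ref{lem:mixture}(i), the error of the dequantizer is at least $1-1/B-o(1)$. Since $B$ is arbitrary, the proof is complete.
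\end{proof}

\subsection{Proof of Theorem~\ref{thm:log}}
\begin{proof}
Let $\bar\Phi$ be the standard normal tail function, and set
\[
\beta^2=d^{1/8}/n,\qquad t^2=(\log d)/8,\qquad N=2n\bar\Phi(t).
\]
Then $\beta t\to0$ and $N\beta^2\to\infty$. We may assume $\sigma\le t$, since the claim is otherwise trivial. Let $\tX=(x_\omega)$ be the outer product of $K$ independent uniform sign vectors. Take $\Theta=\tau\tX$, where $\tau=c\beta$ for a small constant $c$. For large $d$, $\Theta\in\tP_\mu$.

Given real-valued data, define $\tW$ by $w_\omega=\operatorname{sign}(z_\omega)\one\{|z_\omega|>\sigma t\}$, with $w_\omega=0$ at unobserved indices. Call $\tW$ \emph{regular} if its support has size at most $2N$ and contains at most $N^2/\sqrt d$ ordered pairs of distinct indices that agree in some coordinate. We compare the probabilities, in the two experiments, of the event
\[
E=\big\{\tW\text{ is regular and }\langle\tW,\tX\rangle\ge N\tau t/(2\sigma)\big\}.
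\]

\noindent\emph{Gaussian data.} The variables $w_\omega x_\omega$ are i.i.d., and they equal $\pm1$ with probabilities $p\bar\Phi(t\mp\tau/\sigma)$. The support has expected size $(1+o(1))N$. The expected number of agreeing pairs is at most $(1+o(1))KN^2/d$. Since $\varphi_1(t)\ge t\bar\Phi(t)$, the sum $\langle\tW,\tX\rangle$ has mean at least $(1-o(1))N\tau t/\sigma$. Its variance is at most $(1+o(1))N$. As $N\tau^2\to\infty$, the inequalities of Chebyshev and Markov give $\Pb(E)\to1$.

\medskip\noindent\emph{Dequantized data.} Let $v_\omega=0$ outside $\Omega$. On $\Omega$, let the $v_\omega$ be conditionally independent signs with means $\beta x_\omega$. If $c$ is small enough, then
\[
\frac{g(\tau)+g(-\tau)}2+v_\omega\frac{g(\tau)-g(-\tau)}{2\beta}
\]
is a probability vector. A draw from it has law $g(\tau x_\omega)$ given $\tX$. Hence, for any dequantizer, $\tW$ is a randomized function of $v$. Replace $\tW$ by zero when it is not regular. We will show that
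\begin{equation}\label{eq:second}
\E\langle\tW,\tX\rangle^2\le CN^2\beta^2.
\end{equation}

Let $\E_0$ denote expectation when the observed signs $v_\omega$ are uniform. For a set $S$ of indices, write $v_S$ and $x_S$ for the products over $S$. The likelihood ratio given $\tX$ is $\prod_\omega(1+\beta v_\omega x_\omega)=\sum_S\beta^{|S|}v_Sx_S$. Therefore
\[
\E\langle\tW,\tX\rangle^2\le2N+\E_0\sum_{\omega\ne\omega'}w_\omega w_{\omega'}\sum_{j\ge0}M_j(\omega,\omega'),
\qquad
M_j(\omega,\omega')=\beta^j\sum_{|S|=j}v_S\,\E[x_\omega x_{\omega'}x_S].
\]
Each expectation $\E[x_\omega x_{\omega'}x_S]$ is $0$ or $1$, and it vanishes if $j=0$ or $j$ is odd. Also $\E_0[v_Sv_{S'}]=p^{|S|}\one\{S=S'\}$. Let $\rho$ be the average of $d$ uniform signs. Then
\begin{equation}\label{eq:Mj}
\sum_{\omega\ne\omega'}\E_0M_j(\omega,\omega')^2\le\frac{(p\beta^2)^j}{j!}\,\E\Big(\sum_\omega x_\omega\Big)^{j+2}=\frac{d^{j/8}\,d^{2K}}{j!}\,(\E\rho^{j+2})^K.
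\end{equation}
We bound three contributions separately.

First consider even $j\ge4$. Bound two factors in \eqref{eq:Mj} using $(\E\rho^{j+2})^2\le(j+2)!\,d^{-j-2}$, and each remaining factor using $\E\rho^{j+2}\le\E\rho^6\le15d^{-3}$. The right side is then at most $C(j+2)^2d^{-7j/8}d^{4-K}$. The sum over $j\ge4$ is $O(d^{1/2-K})$. The $M_j$ are orthogonal, and the support contains at most $4N^2$ pairs. By the Cauchy--Schwarz inequality, these terms contribute $o(N)$.

Next consider $j=2$ and pairs $(\omega,\omega')$ that agree in some coordinate. Here \eqref{eq:Mj} is at most $Cd^{1/4}$. By regularity and the Cauchy--Schwarz inequality, the contribution is at most $C(N^2d^{-1/2}\cdot d^{1/4})^{1/2}=o(N)$.

Finally consider $j=2$ and pairs that differ in every coordinate. A set $S$ contributes only if, in every mode, its two indices carry the same two coordinates as $\omega$ and $\omega'$. There are at most $2^K$ such sets. Thus $|M_2(\omega,\omega')|\le2^K\beta^2$, and the contribution is at most $2^{K+2}N^2\beta^2$.

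Since $N\beta^2\to\infty$, these bounds prove \eqref{eq:second}. Markov's inequality now gives $\Pb(E)\le C\sigma^2/t^2$. The difference between the two probabilities of $E$ is at most the error of the dequantizer, which proves the theorem.
\end{proof}

\subsection{Extension to unknown cut-off points}\label{sec:unknown}
Suppose that only $J\ge1$ of the cut-off points are known, and that the others range over a fixed nonempty open set. All suprema now include the unknown cut-off points. Fixing one cut-off point only sets the origin of the latent scale, so $J=1$ represents unknown cut-off points under this normalization.

\begin{thm}[Unknown cut-off points]\label{thm:unknown}
Suppose that Assumption~\ref{ass:link} holds for the $J$ known cut-off points. Then Theorems~\ref{thm:upper}, \ref{thm:lower} and~\ref{thm:mean} hold with $L$ replaced by $J+1$. In particular, for $r\ge J+1$ the threshold for dequantization is $d^{1+1/J}$.
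\end{thm}

\begin{proof}
For the upper bounds, merge the levels separated by unknown cut-off points. This gives a model with $J+1$ levels and known cut-off points.

For the lower bounds, apply Lemma~\ref{lem:match} to the merged model. This gives vectors $t^{(j)}\in\R^{J+1}$ as in Section~\ref{sec:prooflower}. Fix an admissible vector $b^\circ$ of cut-off points. For each unknown coordinate $\ell$, choose $b^{(j)}_\ell$ so that
\[
\sum_af\big(b_\ell^{(j)}-t_a^{(j)}\big)=\sum_af\big(b^\circ_\ell-t_a^{(1)}\big).
\]
By monotonicity and continuity, there is a solution within $\tau\le\eta$ of $b_\ell^\circ$. The resulting vector is admissible for small $\eta$. All $L-1$ averaged cumulative probabilities are now independent of $j$. Lemma~\ref{lem:mixture}, with the group $\Z_{J+1}$, again gives a common law $Q$. The rest of Section~\ref{sec:prooflower} applies without change.
\end{proof}

Thus a fully observed tensor of order $K\ge3$ can be dequantized even with unknown cut-off points, when running time is unrestricted.

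\section{Conclusions}
We have determined when ordinal observations of a low-rank tensor can replace continuous ones. The threshold is $d^{L/(L-1)}$ in general, and conditionally $d^{KL/(2(L-1))+o(1)}$ in polynomial time. Above these thresholds, guarantees for continuous data transfer with constant logistic noise or with logarithmic Gaussian variance.

Several questions remain. The transfer enlarges the noise, so it does not preserve efficiency constants. The lower bounds on sample size use rank at least $L$ and signals with weak components. Smaller ranks or well-conditioned signals may have lower thresholds. We have also assumed equal dimensions and uniform sampling, and the threshold under a general sampling distribution is open.

\appendix
\section{Auxiliary lemmas}\label{sec:aux}

\begin{lem}[Equal ordinal marginals with different means]\label{lem:match}
There is $c>0$ with the following property. For every $\tau\in(0,c]$ there are vectors $t(u)\in[-\alpha,\alpha]^L$, indexed by $u\in[0,c]$, whose coordinates all lie in one interval of length $\tau$, such that
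\[
\sum_ag(t_a(u))=\sum_ag(t_a(0)),\qquad \frac1L\sum_at_a(u)=\frac1L\sum_at_a(0)+u\tau^L.
\]
\end{lem}

\begin{proof}
Let $G(\theta)=(f(b_1-\theta),\ldots,f(b_{L-1}-\theta),\theta)^T$. The coordinates of $G'$ are linearly independent on $\R$. Indeed, the first $L-1$ are independent by Assumption~\ref{ass:link} and are integrable, whereas the last is the constant $1$. Linearly independent analytic functions have a Wronskian that vanishes only at isolated points. Hence, for some $t_*\in(-\alpha,\alpha)$, the matrix $\bm W$ with columns $G^{(j)}(t_*)/j!$, $j\in[L]$, is invertible.

The analytic map $\phi(x)=\bm W^{-1}(G(t_*+x)-G(t_*))$ satisfies $\phi_j(x)=x^j+O(x^{L+1})$. Define $\Psi_\tau\colon[0,1]^L\to\R^L$ by
\[
\Psi_\tau(x)_j=\frac1L\sum_a\tau^{-j}\phi_j(\tau x_a).
\]
As $\tau\to0$, this map converges in $C^1$ to $x\mapsto(L^{-1}\sum_ax_a^j)_{j\in[L]}$. Fix an interior point $x^\circ$ with distinct coordinates. The Jacobian of the limit at $x^\circ$ is a rescaled Vandermonde matrix, so it is invertible. By the quantitative inverse function theorem, for all small $\tau$ the image of $\Psi_\tau$ contains a ball of fixed radius about $\Psi_\tau(x^\circ)$.

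Put $t_a(0)=t_*+\tau x_a^\circ$. We must change the average of $G$ by $u\tau^Le_L$, where $e_L$ is the last coordinate vector. This amounts to changing $\Psi_\tau$ by $u\operatorname{diag}(\tau^{L-j})_{j\in[L]}\bm W^{-1}e_L$. That vector has norm at most $Cu$, so the change is attainable for all small $u$.
\end{proof}

\begin{lem}[Cyclic-group prior]\label{lem:mixture}
Let $2\le L'\le\min(r,L)$, and define $\xi$ by \eqref{eq:labels} over $\Z_{L'}$. Let $t_a\in[-\alpha,\alpha]$, $a\in\Z_{L'}$, lie in an interval of length $\tau$, and put $\theta_\omega=t_{\xi(\omega)}$. Let $\bar t$ and $\bar g$ be the averages of $t_a$ and $g(t_a)$. Let $Q$ be the law of $(\Omega,\tY_\Omega)$ when the entries are i.i.d.\ from $\bar g$. Then:
\begin{itemize}
\item[\textup{(i)}] $\Theta\in\tP_\mu$ with probability $1-o(1)$;
\item[\textup{(ii)}] $\E(\bar\theta-\bar t)^2\le\tau^2/d^K$;
\item[\textup{(iii)}] if $n\tau^2\le cd$, the marginal law $\bar P$ of the data satisfies $\TV(\bar P,Q)\le C\sqrt{n\tau^2/d}$.
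\end{itemize}
The constants are locally uniform in the cut-off points.
\end{lem}

\begin{proof}
For (i), let $U_k$ be spanned by the indicators of the $L'$ label classes in mode $k$. With probability $1-o(1)$, every class has at least $d/(2L')$ elements. The leverage scores are then at most $2L'/d\le\mu r/d$. Part (ii) holds because the variables $\xi(\omega)$ are uniform and pairwise independent.

For (iii), put
\[
H(a,a')=\sum_\ell\frac{(g_\ell(t_a)-\bar g_\ell)(g_\ell(t_{a'})-\bar g_\ell)}{\bar g_\ell}.
\]
This function is $O(\tau^2)$ and has mean zero on $\Z_{L'}^2$. With $\xi'$ an independent copy of $\xi$,
\[
1+\chi^2(\bar P\,\|\,Q)=\E\prod_\omega\big(1+pH(\xi(\omega),\xi'(\omega))\big)\le\E\exp\Big(p\sum_\omega H(\xi(\omega),\xi'(\omega))\Big).
\]
Expand $H$ in the nontrivial characters $e$ of $\Z_{L'}^2$. Its coefficients are $O(\tau^2)$. For each such character,
\[
\sum_\omega e(\xi(\omega),\xi'(\omega))=d^K\prod_{k=1}^K\rho_k(e),
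\]
where $\rho_k(e)$ is an average of $d$ independent centered variables of modulus one. The exponent is therefore at most $Cn\tau^2\sum_e(|\rho_1(e)|^2+|\rho_2(e)|^2)$. Hoeffding's inequality gives $\E\exp(\lambda d|\rho_k(e)|^2)\le1+C\lambda$ for small $\lambda\ge0$. Applying H\"older's inequality to the boundedly many terms yields $\chi^2(\bar P\,\|\,Q)\le Cn\tau^2/d$, which proves (iii).
\end{proof}

\begin{lem}[From logistic to Gaussian noise]\label{lem:gauss}
For $\sigma\ge\pi s$, there is an explicit probability density $\nu\le2\varphi_\sigma$ with $\TV(h_s*\nu,\varphi_\sigma)\le4e^{-\sigma^2/(8s^2)}$.
\end{lem}

\begin{proof}
Define
\[
\varrho(x)=\frac1{2\pi s}\int_{-\pi s}^{\pi s}\varphi_\sigma(x+iy)\,dy=\frac{\varphi_\sigma(x)}{2\pi s}\int_{-\pi s}^{\pi s}e^{y^2/(2\sigma^2)}\cos(xy/\sigma^2)\,dy.
\]
Its Fourier transform at $u$ is $e^{-\sigma^2u^2/2}\sinh(\pi su)/(\pi su)$. The transform of $h_s$ is $\pi su/\sinh(\pi su)$. Hence $h_s*\varrho=\varphi_\sigma$ and $\int\varrho=1$.

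The second expression shows that $|\varrho|\le2\varphi_\sigma$, and that $\varrho(x)\ge0$ for $|x|\le\sigma^2/(2s)$. The negative part thus satisfies $\int\varrho_-\le4e^{-\sigma^2/(8s^2)}$. Take $\nu=\varrho_+/\int\varrho_+$. Then $\int|\nu-\varrho|=2\int\varrho_-$, and convolution with $h_s$ does not increase this distance.
\end{proof}

The last lemma adapts the spectral certificates of \citet{barak2016} and \citet{hopkins2015}.

\begin{lem}[A tractable relaxation]\label{lem:certificate}
There is a compact symmetric convex set $\tK$, described by a semidefinite program of polynomial size, that contains all rank-one tensors of unit Frobenius norm and has the following property. Let $p\ge d^{-K/2}$, and let $\tN$ have independent centered entries with absolute value and variance at most $1/p$. Then, with probability $1-C/\log d$,
\[
\sup_{\tA\in\tK}\langle\tN,\tA\rangle^2\le d^{K/2}(\log d)^4/p.
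\]
\end{lem}

\begin{proof}
Let $D=d^{\lfloor K/2\rfloor}$ and $d'=d^K/D^2\in\{1,d\}$. Group the modes so that a tensor $\tA$ consists of $d'$ slices of size $D\times D$. Let $\bm A$ be the $d'\times D^2$ matrix whose rows are these slices. For a $D^2\times D^2$ matrix $\bm\Sigma$, define $\bm\Sigma^\sharp_{(i,i'),(j,j')}=\bm\Sigma_{(i,j),(i',j')}$. Let $\tK$ consist of the tensors for which there are $\bm\Gamma$ and $\bm\Sigma$ with
\[
\begin{pmatrix}\bm\Gamma&\bm A\\ \bm A^T&\bm\Sigma\end{pmatrix}\succeq0,\qquad \tr\bm\Gamma\le1,\qquad\tr\bm\Sigma\le1,\qquad\|\bm\Sigma^\sharp\|_*\le1.
\]
A unit rank-one tensor has $\bm A=z(x\otimes y)^T$ for unit vectors $x,y,z$. It belongs to $\tK$, as we may take $\bm\Gamma=zz^T$ and $\bm\Sigma=(x\otimes y)(x\otimes y)^T$. Indeed, $\bm\Sigma^\sharp=(x\otimes x)(y\otimes y)^T$.

Let $\bm N_1,\ldots,\bm N_{d'}$ be the slices of $\tN$, and let $\bm N$ be the corresponding $d'\times D^2$ matrix. Define
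\[
(\bm G_k)_{(i,i'),(j,j')}=(\bm N_k)_{ij}(\bm N_k)_{i'j'}\,\one\{(i,j)\ne(i',j')\}.
\]
For $\tA\in\tK$, positive semidefiniteness gives $\langle\tN,\tA\rangle^2\le\tr(\bm\Gamma)\tr(\bm N\bm\Sigma\bm N^T)$. Separating the diagonal of $\bm\Sigma$, we obtain
\begin{equation}\label{eq:cert}
\langle\tN,\tA\rangle^2\le\max_{i,j}\sum_k(\bm N_k)_{ij}^2+\Big\|\sum_k\bm G_k\Big\|.
\end{equation}

Put $\Lambda=d^{K/2}/p$, so that $d'/p$, $D/p$ and $p^{-2}$ are all at most $\Lambda$. By Bernstein's inequality, the first term in \eqref{eq:cert} is at most $C\Lambda\log d$ with probability $1-1/d$.

The matrices $\bm G_k$ are independent and centered. An entry of $\E\bm G_k\bm G_k^T$ in row $(i,i')$ vanishes unless its column is $(i,i')$ or $(i',i)$, and each nonzero entry is at most $D^2/p^2$. The same holds for $\E\bm G_k^T\bm G_k$. The matrix variance parameter of $\sum_k\bm G_k$ is thus $v\le2d'D^2/p^2=2\Lambda^2$.

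Moreover, $\bm G_k$ is $\bm N_k\otimes\bm N_k$ with one submatrix set to zero, so $\|\bm G_k\|\le2\|\bm N_k\|^2$. Integrating the matrix Bernstein tail bound for $\bm N_k$ gives
\[
\big(\E\max_k\|\bm G_k\|^2\big)^{1/2}\le C(D/p+p^{-2})\log^2d\le C\Lambda\log^2d.
\]
For independent centered matrices of dimension polynomial in $d$, the main theorem of \citet{tropp2016} gives
\[
\E\Big\|\sum_k\bm G_k\Big\|\le C\sqrt{v\log d}+C\log d\,\big(\E\max_k\|\bm G_k\|^2\big)^{1/2}.
\]
The right side is at most $C\Lambda\log^3d$. Markov's inequality and \eqref{eq:cert} complete the proof.
\end{proof}

\end{document}
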